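# ERGODIC CONTROL OF HYPOELLIPTIC DIFFUSIONS WITHOUT ASYMPTOTIC FLATNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider ergodic control of a degenerate diffusion on $\mathbb R^d$ with Lipschitz coefficients and cost. We assume a geometric Liapunov condition, and that the noise vector fields are smooth and satisfy Hörmander's condition. No contraction is assumed, and the control may act outside the range of the noise. Suppose that the noise brackets of length at most three span $\mathbb R^d$ at one point, which is automatic when $d\le4$. Then, with no further condition on the drift, the HJB equation has a unique normalized viscosity solution in the growth class of the Liapunov function. An optimal relaxed control exists for every initial law that integrates this function. Noise of higher step is covered under a local bracket condition on the drift.

## 1. INTRODUCTION

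Consider a diffusion on $\mathbb R^d$ whose drift is controlled,
$$dX(t)=b(X(t),u(t))\,dt+\sum_{i=1}^m\sigma_i(X(t))\,dW_i(t),$$
where $m$ may be much smaller than $d$. The controller seeks to minimize
$$\limsup_{T\to\infty}\frac1T E\int_0^Tc(X(t),u(t))\,dt .$$
If $L^v$ is the generator under the constant action $v$, the associated Hamilton-Jacobi-Bellman (HJB) equation is
$$\min_v\,[L^v\phi(x)+c(x,v)]=\rho .$$

Basak, Borkar and Ghosh [5] obtained a viscosity solution, and an optimal control whose cost does not depend on the initial law, for *asymptotically flat* diffusions. For these, two solutions with the same control and the same noise approach each other exponentially fast. This hypothesis makes no use of the smoothing effect of the noise. We ask whether that effect can replace it.

We assume Lipschitz data, a geometric Liapunov condition, and Hörmander's condition for the smooth fields $\sigma_1,\dots,\sigma_m$. We also require one of the following on some nonempty open set:

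- the brackets of the $\sigma_i$ of length at most three span $\mathbb R^d$;
- the Stratonovich drift is smooth, and its brackets with the $\sigma_i$ are smooth combinations of those brackets.

We prove that the HJB equation then has a unique normalized solution in the growth class of the Liapunov function, and that the relative finite horizon values converge to it. An optimal relaxed control exists for each initial law that integrates the Liapunov function. The first alternative places no structural restriction on the drift, and it can hold with $m$ of order $(3d)^{1/3}$. Arbitrary drifts with noise of step four or more at every point are not covered.

The nondegenerate, partially nondegenerate and asymptotically flat theories are presented in [2]; see [6], [18] for recent work and [1], [3] for periodic problems. Under Hörmander's condition, ergodic problems have been solved for linear operators [1], [13] and for Hamiltonians depending on the gradient along the noise [8]. In [7] the control may act outside the range of the noise, but strong dissipativity is assumed. Couplings that respect a common filtration, as a control problem requires, have been constructed for Lévy areas [12] and for certain driftless systems with two noises [4]. Krylov–Safonov estimates have recently been obtained for kinetic operators [11].

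Our main difficulty is one of scale. In time $r^2$ the noise moves the state by about $r^3$ along a bracket of length three, while the control can move it by $r^2$ in the same direction. At small scales the control therefore dominates the noise and cannot be treated as a perturbation. We nevertheless prove a Hölder estimate for the value function. We know of no earlier such estimate for an arbitrary drift at step three.

The idea is to take the control path realized on a rare excursion of the noise and use it as a *deterministic* control from a nearby point. This shows that a large difference quotient of the value function forces the optimal value martingale to fluctuate. The quotient persists along the optimal path, so the fluctuations accumulate, and they do so faster than a Hölder bound permits.

Several tools are borrowed. Using one control from two initial states is the device of [5]. The nilpotent approximation comes from [14], [16], and the positivity argument from [17]. The induction along the central series follows the proof of the Liouville property of nilpotent groups [9].

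Section 2 contains the assumptions and preliminary facts, and Section 3 the Hölder estimate. Optimal controls are constructed in Section 4. Section 5 treats the HJB equation.

## 2. NOTATION AND PRELIMINARIES

The action space $V$ is compact metric, and $U=\mathcal P(V)$. For a function $F(x,v)$ and $u\in U$ we write $F(x,u)=\int F(x,v)\,u(dv)$. An *admissible control* is a progressively measurable $U$-valued process $u(\cdot)$ on a filtered standard probability space carrying an $m$-dimensional Wiener process $W$. The space is part of the control. The state satisfies
$$dX(t)=b(X(t),u(t))\,dt+\sum_{i=1}^m\sigma_i(X(t))\,dW_i(t).\tag{2.1}$$
Put
$$L^vf=\tfrac12\sum_i\sigma_i'D^2f\,\sigma_i+b(\cdot,v)\cdot Df,\qquad b^0(x,v)=b(x,v)-\tfrac12\sum_iD\sigma_i(x)\sigma_i(x).$$
Vector fields are identified with first order operators, and $[A,B]=AB-BA$. A *bracket* means an iterated bracket of $\sigma_1,\dots,\sigma_m$, the $\sigma_i$ themselves having length one. A function of $(x,v)$ is *smooth* if all its $x$-derivatives exist and are jointly continuous.

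The following assumptions hold throughout.

**(A1)** $b$ is continuous, and Lipschitz in $x$ uniformly in $v$. The $\sigma_i$ are smooth and Lipschitz.

**(A2)** $c$ is continuous, and Lipschitz in $x$ uniformly in $v$.

**(A3)** There are $\mathcal V\in C^2(\mathbb R^d)$ of polynomial growth and constants $C_1,C_2>0$ such that $\mathcal V(x)\ge1+|x|$ and $L^v\mathcal V\le C_1(C_2-\mathcal V)$ for all $v$.

**(A4)** The brackets span $\mathbb R^d$ at every point.

**(A5)** On some nonempty open set $O$, one of the following holds.

(a) The brackets of length at most three span $\mathbb R^d$.

(b) $b$ is smooth, and each $[\sigma_i,b^0(\cdot,v)]$ is a linear combination of brackets of length at most three, with smooth coefficients depending on $(x,v)$.

It is enough to check (a) at one point. After a translation we may assume $0\in O$.

**Example.** For $d\ge4$ let
$$\sigma_1=\partial_1,\qquad \sigma_2=\partial_2+x_1\partial_3+x_3\partial_4+\dots+x_{d-1}\partial_d .$$
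Then $[\sigma_1,\sigma_2]=\partial_3$ and $[\sigma_2,\partial_j]=-\partial_{j+1}$ for $3\le j<d$, so (A4) holds. Take $\mathcal V=2+|x|^2$. If $d=4$, then (A3) and (A5)(a) hold for every drift $b(x,v)=-x+b_1(x,v)$ satisfying (A1) with $b_1$ bounded, however expanding $b_1$ may be.

For general $d$, the field $Z=x_1\partial_1+x_2\partial_2+\sum_{j\ge3}(j-1)x_j\partial_j$ satisfies $[\sigma_i,Z]=\sigma_i$. Let $V=[-1,1]$ and
$$b^0=-KZ+F(x,v)\partial_3+v\,\partial_d,$$
with $F$ smooth, bounded and Lipschitz. Then (A5)(b) holds, and so does (A3) for large $K$. Here the control acts directly on a coordinate that the noise reaches only through a bracket of length $d-1$.

Let $X(x,\cdot)$ be the solution of (2.1) starting at $x$. For $T<\infty$ and $q\ge1$ we have, uniformly in the control,
$$E\sup_{t\le T}|X(x,t)|^q\le C(1+|x|^q),\qquad E\sup_{t\le T}|X(x,t)-X(y,t)|^q\le C|x-y|^q,\tag{2.2}$$
where $C$ depends on $T$ and $q$. By (A3),
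$$E\,\mathcal V(X(x,t))\le e^{-C_1t}\mathcal V(x)+C_2.\tag{2.3}$$

Let $\mathcal C$ be the space of continuous functions $f$ with $\|f\|=\sup|f|/\mathcal V<\infty$. For $f\in\mathcal C$ put
$$S_tf(x)=\inf_{u(\cdot)}E\Big[\int_0^tc(X(x,s),u(s))\,ds+f(X(x,t))\Big].$$
We use the following standard results; see [10] and [15, Chapters 3 and 4].

**Theorem 2.1.** Let $f\in\mathcal C$.

(i) $S_{t+s}f=S_tS_sf$. The function $S_tf(x)$ is the unique continuous viscosity solution of
$$\partial_tw=\min_v[L^vw+c(x,v)],\qquad w(0,\cdot)=f,$$
having polynomial growth in $x$, locally uniformly in $t$.

(ii) The infimum is attained, and an optimal law can be chosen measurably in $x$.

(iii) The process $S_{t-s}f(X(s))+\int_0^sc(X,u)\,ds'$, $0\le s\le t$, is a submartingale under every admissible control and a martingale under an optimal one.

By (2.2) and (2.3), $\|S_tf\|\le C(1+\|f\|)$ for $t\le1$. If $f$ is Lipschitz, so is $S_tf$, uniformly for $t\le1$. If $f_n\to f$ locally uniformly and $\sup_n\|f_n\|<\infty$, then $Ef_n(X(x,t))\to Ef(X(x,t))$ uniformly in the control.

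**Lemma 2.1.** Let $Z_1,\dots,Z_m$ be smooth fields on $\mathbb R^n$ satisfying Hörmander's condition. Let $K$ be compact, $\varepsilon>0$, and $\chi$ an increasing function. For every sufficiently small $\tau>0$ there is $p>0$ with the following property. If $\beta$ is progressively measurable and
$$d\xi=\sum_iZ_i(\xi)\,dW_i+\beta(t)\,dt,\qquad |\beta(t)|\le\chi(|\xi(t)|),\qquad \xi(0)=x\in K,$$
then $P(|\xi(\tau)-y|<\varepsilon)\ge p$ for all $y\in K$. The same holds if $\xi$ is stopped on leaving a set that contains a sufficiently large ball.

**Proof.** By Chow's theorem and compactness, there are finitely many piecewise constant functions $a:[0,1]\to\mathbb R^m$ such that, for all $x,y\in K$, one of them steers $\dot\zeta=\sum_ia_iZ_i(\zeta)$ from $x$ to within $\varepsilon/2$ of $y$. The trajectories used stay in a fixed ball.

Let $Q$ be the Girsanov measure under which $W$ has drift $\tau^{-1}a(t/\tau)$ on $[0,\tau]$. Under $Q$, and until it leaves a larger ball, $\xi(\tau s)$ solves the equation for $\zeta$ perturbed by a drift of size $O(\tau)$ and a martingale of variance $O(\tau)$. By Gronwall's inequality, for small $\tau$ it stays in that ball and ends within $\varepsilon$ of $y$ with $Q$-probability at least $1/2$. By the Cauchy–Schwarz inequality, this event has $P$-probability at least $\frac14\exp(-\tau^{-1}\int_0^1|a|^2)$. ■

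Applying the lemma on $[1-\tau,1]$ and using (2.2), we obtain for all $R,\varepsilon>0$
$$\inf\{P(|X(x,1)|<\varepsilon):\ |x|\le R,\ u(\cdot)\text{ admissible}\}>0.\tag{2.4}$$

**Lemma 2.2.** Let $N_0,\dots,N_l$ be a martingale with $E|N_l|\le A$, and let $\eta>0$. Then
$$\min_{0\le i<l}P(|N_{i+1}-N_i|>\eta)\le\frac{5A}{\eta\sqrt l}.$$

**Proof.** Put $a=\eta\sqrt l$. Let $\psi$ be the convex $C^1$ function equal to $y^2$ on $[-2a,2a]$ and affine on each side of that interval. Then $0\le\psi(y)\le4a|y|$. The quantity
$$\psi(N_{i+1})-\psi(N_i)-\psi'(N_i)(N_{i+1}-N_i)$$
is nonnegative, and is at least $\eta^2$ when $|N_i|\le a$ and $|N_{i+1}-N_i|>\eta$. Summing expectations gives
$$\sum_{i<l}P(|N_i|\le a,\ |N_{i+1}-N_i|>\eta)\le4aA/\eta^2 .$$
Since $P(|N_i|>a)\le A/a$, the result follows. ■

## 3. A HÖLDER ESTIMATE

Let $B$ be an open ball with $\bar B\subset O$. Let $k\ge3$ be such that the brackets of length at most $k$ span $\mathbb R^d$ on $\bar B$. Under (A5)(a) we take $k=3$.

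**Theorem 3.1.** For every $\theta\in(0,1/k)$ and every compact $K\subset B$ there is a constant $C$ such that
$$|S_1f(x)-S_1f(y)|\le C(1+\|f\|)\,|x-y|^\theta,\qquad x,y\in K,\quad f\in\mathcal C.$$

The proof occupies this section. Put $\alpha=k\theta\in(0,1)$.

Let $\mathbb G$ be the free nilpotent Lie group of step $k$ with left invariant generators $Y_1,\dots,Y_m$. Complete these to a basis $\{Y_J\}$ of the Lie algebra consisting of iterated brackets of the generators. Let $|J|$ be the length of $Y_J$, and $\sigma_J$ the corresponding bracket of the $\sigma_i$. We use exponential coordinates $g=(g_J)$, so that the identity is $0$, and set
$$\delta_rg=(r^{|J|}g_J),\qquad \|g\|=\max_J|g_J|^{1/|J|},\qquad \mathbb G_j=\{g:\ g_J=0\text{ for }|J|<j\}.$$
The $\mathbb G_j$ are normal subgroups, with $\mathbb G_1=\mathbb G$ and $\mathbb G_{k+1}=\{0\}$. Also $\|gh\|\le C(\|g\|+\|h\|)$.

Write $x\cdot g$ for the image of $x$ under the time one flow of $\lambda(g)=\sum_Jg_J\sigma_J$. For $x$ near $\bar B$ and small $g,h$, the Campbell–Hausdorff formula ([14], [16]) gives
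$$(x\cdot g)\cdot h=x\cdot(gh)+O\big((\|g\|+\|h\|)^{k+1}\big).\tag{3.1}$$
The error is smooth, so its Taylor expansion contains no monomial of weighted degree at most $k$. Differentiating in $h$ at $0$, and letting $Y_J$ act on the variable $g$, we get
$$Y_J(x\cdot g)=\sigma_J(x\cdot g)+O(\|g\|^{k+1-|J|}),\qquad Y_i^2(x\cdot g)=(D\sigma_i\,\sigma_i)(x\cdot g)+O(\|g\|^{k-1}).\tag{3.2}$$
The map $g\mapsto x\cdot g$ is a submersion at $0$. Hence every $y$ near $x$ can be written as
$$y=x\cdot g\quad\text{with}\quad\|g\|\le C|x-y|^{1/k}.\tag{3.3}$$

Assumption (A5) is used only in the next lemma.

**Lemma 3.1.** For $z$ near $\bar B$ and small $g$,
$$b^0(z\cdot g,v)-D_z(z\cdot g)\,b^0(z,v)=\sum_J\gamma_J(z,g,v)\,\sigma_J(z\cdot g),\tag{3.4}$$
where the $\gamma_J$ are continuous, are Lipschitz in $g$, and satisfy
$$|\gamma_J|\le C\|g\|^{\max(1,|J|-2)},\qquad |\partial\gamma_J/\partial g_I|\le C\|g\|^{(|J|-|I|-2)^+}\quad\text{a.e.}\tag{3.5}$$

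**Proof.** The left side of (3.4) is Lipschitz in $g$ and vanishes at $g=0$. Under (A5)(a), expand it in the $\sigma_J(z\cdot g)$ using a smooth right inverse of the matrix $(\sigma_J)$. Since $|J|\le3$, this gives (3.5).

Assume (A5)(b). Let $\mathcal D_l$ be the set of combinations, with smooth coefficients, of brackets of length at most $l$. Then $[\mathcal D_l,\mathcal D_{l'}]\subset\mathcal D_{l+l'}$, and $\mathcal D_k$ contains all smooth fields near $\bar B$. By (A5)(b) and the Jacobi identity, $[\sigma_I,b^0]\in\mathcal D_{|I|+2}$.

The left side of (3.4) is the field $b^0-(e^{\lambda(g)})_*b^0$ evaluated at $z\cdot g$. By Taylor's formula it equals
$$\sum_{n=1}^k\frac{(-1)^{n+1}}{n!}\big(\mathrm{ad}_{\lambda(g)}^n\,b^0\big)(z\cdot g)$$
plus a sum of monomials of degree $k+1$ in $g$ with smooth vector coefficients. In the displayed sum, the coefficient of $g_{I_1}\cdots g_{I_n}$ belongs to $\mathcal D_{|I_1|+\dots+|I_n|+2}$. So $\gamma_J$ can be chosen as a sum of smooth functions times monomials of weighted degree at least $\max(1,|J|-2)$. This implies (3.5). ■

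By approximation, it suffices to prove Theorem 3.1 for Lipschitz $f$. Put
$$w(t,x)=\frac{S_tf(x)}{1+\|f\|},\qquad \tilde c=\frac{c}{1+\|f\|},\qquad \varrho(t,x)=\min\{t,\operatorname{dist}(x,\partial B)\}.$$
Then $|w|,|\tilde c|\le C\mathcal V$ for $t\le1$. Fix a small $a>0$ such that $|x\cdot g-x|\le\varrho(t,x)/2$ whenever $\|g\|\le a\varrho(t,x)$, and define
$$M=1+\sup\Big(\frac{\varrho(t,x)}{\|g\|}\Big)^\alpha|w(t,x\cdot g)-w(t,x)|.$$
The supremum is over $(t,x)\in(0,1]\times B$ and $0<\|g\|\le a\varrho(t,x)$. It is finite because $w$ is Lipschitz in $x$. By (3.3), it is enough to bound $M$ independently of $f$.

Fix $(t,x)$, write $\varrho=\varrho(t,x)$, and for $r>0$ put
$$\kappa=M(r/\varrho)^\alpha,\qquad \Lambda=(\varrho/r)^{1/2}.$$
In the rest of the section, *all limits and all terms $o(1)$ refer to $r/\varrho\to0$, and are uniform in $f$, in $(t,x)$ and in the control*. The rescaled time $s$ ranges over a fixed interval $[0,T]$, on which the rate of convergence may depend. Since $\kappa\ge r^\alpha$, the running cost accumulated in time $r^2T$ is $o(\kappa)$ in $L^1$.

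Call $(t',y)$ *close* if $t'\le t$ and its distance from $(t,x)$ is $O(\sqrt{r\varrho})$. At close points $\varrho(t',y)=(1+o(1))\varrho$. By (3.3) and the definition of $M$, at such points
$$|w(t',y')-w(t',y)|\le C\kappa\,\big(|y'-y|/r^k\big)^{\alpha/k}\quad\text{if }|y'-y|^{1/k}=o(\varrho).\tag{3.6}$$

Given a control, let $z$ solve $\dot z=b^0(z,u)$ with $z(0)=x$. We view the value function in the frame that moves with $z$:
$$\Phi(s,g)=\kappa^{-1}\big[w\big(t-r^2s,\ z(r^2s)\cdot\delta_rg\big)-w(t,x)\big].$$
Note that $\Phi(0,\cdot)$ does not depend on the control, and that $\Phi(0,0)=0$. For $\|g\|,\|g'\|=O(\Lambda)$, the definition of $M$ together with (3.1) and (3.6) gives
$$|\Phi(s,g')-\Phi(s,g)|\le2\|g^{-1}g'\|^\alpha+o(1)\,(\|g\|+\|g'\|)^\alpha.\tag{3.7}$$

Put $W^r(s)=W(r^2s)/r$ and $\beta_J(s,g)=r^{2-|J|}\gamma_J(z(r^2s),\delta_rg,u(r^2s))$. For $\|h\|\le1$ let $G^h$ solve the Stratonovich equation
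$$dG=\sum_iY_i(G)\circ dW^r_i+\sum_J\beta_J(s,G)\,Y_J(G)\,ds,\qquad G(0)=h,\tag{3.8}$$
stopped when $\|G\|=\Lambda$. By (3.5), $|\beta_J(s,g)|\le C\|g\|^{|J|-2}$ for $0<\|g\|\le\Lambda$. On each bounded subset of $\mathbb G$ the $\beta_J$ are uniformly bounded and satisfy
$$|\beta_J(s,g)-\beta_J(s,g')|\le C\Big(\sum_{|I|\le|J|-2}|g_I-g'_I|+r|g-g'|\Big).\tag{3.9}$$
Thus the dominant part of the drift has been absorbed by the moving frame. Write $X^h(s)=X(x\cdot\delta_rh,\,r^2s)$.

**Lemma 3.2.** The following hold uniformly for $\|h\|\le1$.

(i) For every $q>0$, $E\|G^h(s)\|^q\le C_q(\|h\|+\sqrt s)^q$, with $C_q$ independent of $T$.

(ii) Outside an event whose probability is $O((r/\varrho)^q)$ for every $q$, the process $G^h$ is not stopped by time $T$ and
$$|X^h(s)-z(r^2s)\cdot\delta_rG^h(s)|\le r^{k+1/2},\qquad s\le T.$$

(iii) The difference
$$\kappa^{-1}\big[w(t-r^2s,X^h(s))-w(t,x)\big]-\Phi(s,G^h(s))$$
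is $o(1)$ outside that event, and is $o(1)$ in $L^1$.

**Proof.** (i) It suffices to treat multiples $q$ of $2\cdot k!$. The polynomial $H(g)=\sum_Jg_J^{q/|J|}$ is comparable to $\|g\|^q$. The functions $Y_JH$ and $Y_i^2H$ are homogeneous of degrees $q-|J|$ and $q-2$. So the generator of (3.8) applied to $H$ is at most $CH^{1-2/q}$. Itô's formula and Jensen's inequality give (i).

(ii) By (i), stopping occurs by time $T$ with probability $O(\Lambda^{-q})$ for every $q$. In the original time scale put $g(\cdot)=\delta_rG^h(\cdot/r^2)$ and $\hat X=z\cdot g$. Until stopping, Itô's formula together with (3.2), (3.4) and (3.5) gives
$$d\hat X=\big[b(\hat X,u)+O(\|g\|^{k-1})\big]dt+\sum_i\big[\sigma_i(\hat X)+O(\|g\|^k)\big]dW_i .$$
Compare this with (2.1), using (i) and the Burkholder and Gronwall inequalities. The supremum of $|X-\hat X|$, up to time $r^2T$ or stopping, is $O(r^{k+1})$ in every $L^q$. Since $r\le r/\varrho$, Markov's inequality gives (ii).

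(iii) Outside the exceptional event use (3.6). On that event use the Cauchy–Schwarz inequality: the values of $w$ involved are bounded in $L^2$ by (2.2), and $\kappa^{-1}\le(\varrho/r)^\alpha$. ■

The next lemma is a deterministic statement. It therefore applies to every realization of a random control.

**Lemma 3.3.** There is a function $\omega$ with $\omega(0+)=0$ such that, for every measurable path $u:[0,\infty)\to U$ and all $\|h\|\le1$,
$$\Phi(0,h)\le\Phi(s,h)+\omega(s)+o(1).\tag{3.10}$$
Moreover, with $C$ independent of $T$,
$$\Phi(s,0)\ge-Cs^{\alpha/2}-o(1).\tag{3.11}$$

**Proof.** Use the path $u$ as a deterministic control from $x\cdot\delta_rh$. Then $z$ and $\Phi$ are deterministic. Theorem 2.1(iii), Lemma 3.2 and (3.7) give
$$\Phi(0,h)\le E\,\Phi(s,G^h(s))+o(1)\le\Phi(s,h)+2E\|h^{-1}G^h(s)\|^\alpha+o(1).$$
The coefficients of (3.8) are uniformly bounded on bounded sets. With Lemma 3.2(i), this shows that the last expectation tends to zero as $s\to0$, uniformly in the other parameters. For $h=0$ it is at most $Cs^{\alpha/2}$. ■

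**Lemma 3.4.** For each $\eta>0$ there are $\tau,p>0$ with the following property. If $r/\varrho$ is small enough, then for every admissible control and all $\|h\|\le1$,
$$\frac{w(t,x\cdot\delta_rh)-w(t,x)}{\kappa}\le2\eta+\frac1p\,P\big(w(t-r^2\tau,X(x,r^2\tau))-w(t,x)>\eta\kappa\big).$$

**Proof.** Apply Lemma 2.1 to the Itô form of (3.8). It yields $\tau$ and $p$ such that $\omega(\tau)\le\eta/4$ and
$$P\big(2\|h^{-1}G^0(\tau)\|^\alpha\le\eta/4\big)\ge2p\qquad\text{for all }\|h\|\le1.$$
After removing the exceptional event of Lemma 3.2, we are left with an event $A$ of probability at least $p$.

Put $\Delta=\kappa^{-1}[w(t-r^2\tau,X^0(\tau))-w(t,x)]$. For each outcome in $A$, apply (3.10) to the realized control path. With (3.7) and Lemma 3.2(iii), this gives
$$\Phi(0,h)\le\Phi(\tau,h)+\tfrac\eta4+o(1)\le\Phi(\tau,G^0(\tau))+\tfrac\eta2+o(1)\le\Delta+\eta\quad\text{on }A.$$
If $P(\Delta>\eta)<p$, then $\Delta\le\eta$ for some outcome in $A$, and so $\Phi(0,h)\le2\eta$. Otherwise the assertion holds because $\Phi(0,h)\le1$ by the definition of $M$. ■

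**Proof of Theorem 3.1.** We prove by downward induction on $j$ that
$$\sup\{|\Phi(0,h)|:\ h\in\mathbb G_j,\ \|h\|\le1\}=o(1).\tag{3.12}$$
This is trivial for $j=k+1$. Assume it for $j+1$, and let $h\in\mathbb G_j$ with $\|h\|\le1$. Since $x=(x\cdot\delta_rh)\cdot\delta_rh^{-1}$, it suffices to bound $\Phi(0,h)$ from above.

Fix $\eta>0$, take $\tau,p$ from Lemma 3.4, fix an integer $l$, and put $T=l\tau$. Use a control that is optimal for $S_tf(x)$. Then
$$N(s)=\kappa^{-1}\Big[w(t-r^2s,X^0(s))-w(t,x)+\int_0^{r^2s}\tilde c(X(x,s'),u(s'))\,ds'\Big]$$
is a martingale with mean zero.

*Step 1: some increment of $N$ is small.* Lemma 3.2(iii), (3.7) and (3.11) give
$$N(T)\ge-CT^{\alpha/2}-3\|G^0(T)\|^\alpha$$
up to an error that is $o(1)$ in $L^1$. Hence $E|N(T)|=2EN(T)^-\le CT^{\alpha/2}+o(1)$, with $C$ independent of $T$. By Lemma 2.2 there is $s\in\{0,\tau,\dots,(l-1)\tau\}$ such that
$$P\big(|N(s+\tau)-N(s)|>\eta/4\big)\le C_\eta\,l^{(\alpha-1)/2}+o(1),\tag{3.13}$$
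where $C_\eta$ does not depend on $l$. Fix this $s$ and put $t'=t-r^2s$.

*Step 2: the difference persists up to time $s$.* Use the same control and noise from $x\cdot\delta_rh$. By Theorem 2.1(iii) and Lemma 3.2(iii),
$$\Phi(0,h)\le E\big[\Phi(s,G^h(s))-\Phi(s,G^0(s))\big]+o(1).\tag{3.14}$$

Let $\pi$ be the projection onto the coordinates with $|J|\le j$. Then $\pi(gh)=\pi g+\pi h$. The vector $\pi Y_J(g)$ vanishes if $|J|>j$, and otherwise depends only on the coordinates $g_I$ with $|I|<j$. The process $D=\pi G^h-\pi G^0-\pi h$ starts at zero. By (3.9), its Itô coefficients are $O(|D|+r)$ as long as $G^h$ and $G^0$ stay in a bounded set. Gronwall's inequality and the moment bound of Lemma 3.2(i), which also holds with earlier stopping, show that $D(s)\to0$ in probability.

Consequently
$$G^h(s)=G^0(s)\,h\,g_1g_2,$$
where $g_1\in\mathbb G_{j+1}$ is bounded in probability and $g_2\to0$ in probability. By (3.7), the factor $g_2$ changes $\Phi(s,\cdot)$ by $o(1)$ in probability. So does $g_1$: use (3.1), (3.6) and the induction hypothesis at a close point, with $r$ replaced by a fixed multiple of $r$. Thus
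$$\Phi(s,G^h(s))-\Phi(s,G^0(s)h)\to0$$
in probability. The convergence also holds in $L^1$, since this difference is bounded in $L^2$ by (3.7) and Lemma 3.2(i).

Let $A$ be the event that the conclusions of Lemma 3.2(ii) hold for $G^0$ and $X^0$ on $[0,s]$. It is determined by the past at time $r^2s$, and $P(A)\to1$. On $A$ the point $(t',X^0(s))$ is close. The difference $\Phi(s,G^0(s)h)-\Phi(s,G^0(s))$ is also bounded in $L^2$. From (3.14), (3.1) and (3.6) we therefore obtain
$$\Phi(0,h)\le\kappa^{-1}E\big[w(t',X^0(s)\cdot\delta_rh)-w(t',X^0(s));\,A\big]+o(1).\tag{3.15}$$

*Step 3: conclusion.* Condition on the past at time $r^2s$. On $A$, apply Lemma 3.4 at the point $(t',X^0(s))$ to the shifted control. The value of $\kappa$ at that point lies between $\kappa/2$ and $2\kappa$. Since the running cost is negligible, (3.15) and (3.13) give
$$\Phi(0,h)\le4\eta+\frac2p\,P\big(|N(s+\tau)-N(s)|>\eta/4\big)+o(1)\le4\eta+\frac{2C_\eta}p\,l^{(\alpha-1)/2}+o(1).$$
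Let $r/\varrho\to0$, then $l\to\infty$, and finally $\eta\to0$. Since $\alpha<1$, this proves (3.12).

Taking $j=1$, we find $\varepsilon_0>0$, independent of $f$, such that the expression under the supremum defining $M$ is at most $M/2$ when $\|g\|\le\varepsilon_0\varrho$. For the remaining $g$ it is at most $C\varepsilon_0^{-\alpha}$. Hence $M\le2+2C\varepsilon_0^{-\alpha}$. ■

## 4. EXISTENCE RESULTS

We first carry the regularity from $O$ to all of $\mathbb R^d$, and then show that the value function forgets its terminal data. Write $[f]=\|f-f(0)\|$. Since $S_1$ commutes with the addition of constants, Theorem 3.1 holds with $[f]$ in place of $\|f\|$.

**Lemma 4.1.** For each compact $K\subset\mathbb R^d$ and $\varepsilon>0$ there are an integer $n$ and $\delta>0$ such that, for all $f\in\mathcal C$,
$$|S_{n+1}f(x)-S_{n+1}f(y)|\le\varepsilon\Big(1+\max_{0\le l\le n}[S_lf]\Big)\qquad\text{if }x,y\in K,\ |x-y|\le\delta.$$

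**Proof.** Let $B_0$ be a ball about $0$ such that the estimate of Theorem 3.1 holds on $2B_0$. For $x\in K$ put $X=X(x,\cdot)$ and $A_l=\{X(1),\dots,X(l)\notin B_0\}$. By (2.3) and (2.4), for each $R$ there is $p_R>0$ with
$$P(A_{l+1})\le P(A_l)-p_RP(A_l,\ |X(l)|\le R)\le(1-p_R)P(A_l)+p_RC/R.$$
Hence $P(A_l)\to0$, uniformly in $x\in K$ and in the control. The numbers $a_l=E[\mathcal V(X(l));A_l]$ satisfy $a_{l+1}\le e^{-C_1}a_l+C_2P(A_l)$, so they also tend to zero uniformly. Choose $n\ge1$ with $a_n\le\varepsilon/4$ for all such $x$ and all controls.

Put $M_0=1+\max_{l\le n}[S_lf]$. Take a control that is optimal for $S_{n+1}f(x)$, and let $Y=X(y,\cdot)$. Let $\nu$ be the first $l\in\{1,\dots,n\}$ with $X(l)\in B_0$, and set $\nu=n$ on $A_n$. By Theorem 2.1(iii),
$$S_{n+1}f(y)-S_{n+1}f(x)\le C_n|x-y|+E\big[S_{n+1-\nu}f(Y(\nu))-S_{n+1-\nu}f(X(\nu))\big].$$
If $X(\nu)\in B_0$ and $Y(\nu)\in2B_0$, the integrand is at most $CM_0|X(\nu)-Y(\nu)|^\theta$. It is always at most $M_0(\mathcal V(X(\nu))+\mathcal V(Y(\nu)))$. By (2.2), the right side is therefore at most $M_0(2a_n+\varepsilon/2)$ once $|x-y|$ is small, uniformly in $f$. Now interchange $x$ and $y$. ■

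The next lemma is a form of Doeblin's argument.

**Lemma 4.2.** Let $h_0,h_1,\dots\in\mathcal C$ be equicontinuous at $0$, with $\sup_l[h_l]<\infty$. Suppose that for all $l\le n$ and all $x$,
$$\inf_{u(\cdot)}Eh_n(X(x,n-l))\le h_l(x)\le\sup_{u(\cdot)}Eh_n(X(x,n-l)).\tag{4.1}$$
Then $h_0$ is constant.

**Proof.** By (4.1) and (2.3),
$$|h_l(x)-h_n(0)|\le C\big(e^{-C_1(n-l)}\mathcal V(x)+C_2\big).$$
Letting $n\to\infty$ shows that $D=\sup_l\operatorname{osc}h_l$ is finite.

Given $\varepsilon>0$, choose a ball about $0$ on which $|h_n-h_n(0)|\le\varepsilon$ for all $n$. By (2.3) and (2.4), there is $p>0$, independent of $x$, $l$ and the control, such that $X(x,n-l)$ lies in this ball with probability at least $p$ for all $n$ beyond a bound depending on $x$ and $l$. Thus for any $x,y$ and large $n$,
$$h_l(x)\le p(h_n(0)+\varepsilon)+(1-p)\sup h_n,\qquad h_l(y)\ge p(h_n(0)-\varepsilon)+(1-p)\inf h_n.$$
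It follows that $D\le2p\varepsilon+(1-p)D$, so $D\le2\varepsilon$. ■

**Lemma 4.3.** For every $f\in\mathcal C$ we have $\sup_{t\ge0}[S_tf]<\infty$. Moreover, for $f,g\in\mathcal C$,
$$(S_tf-S_tg)-(S_tf-S_tg)(0)\to0\quad\text{locally uniformly as }t\to\infty.\tag{4.2}$$

**Proof.** For the first claim it suffices to bound $M_n=[S_nf]$ over the integers. Suppose this fails. Take a sequence of $n$ along which $M_n=\max_{l\le n}M_l\to\infty$, and put
$$h_{n,l}=\big(S_{n-l}f-S_nf(0)\big)/M_n .$$
Then $[h_{n,l}]\le1$. For fixed indices these functions satisfy (4.1) up to an error $O(\mathcal V/M_n)$, which comes from the running cost. In particular $h_{n,l}(0)$ is bounded in $n$.

By Lemma 4.1 and a diagonal argument, a subsequence of $h_{n,l}$ converges locally uniformly for each $l$. The limits $h_l$ satisfy the hypotheses of Lemma 4.2. As $h_0(0)=0$, we get $h_{n,0}\to0$ locally uniformly. On the other hand, (2.3) gives
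$$|h_{n,0}(x)|\le(e^{-C_1}+C/M_n)\mathcal V(x)+C.$$
These two facts imply $\|h_{n,0}\|<1$ for large $n$, whereas $\|h_{n,0}\|=1$ by definition. This proves the first claim.

For (4.2), let $t_n\to\infty$ and consider
$$S_{t_n-l}f-S_{t_n-l}g-(S_{t_n}f-S_{t_n}g)(0),\qquad 0\le l\le t_n.$$
These functions satisfy (4.1), because a difference of two infima lies between the infimum and the supremum of the differences. By the first claim and Lemma 4.1, they converge along a subsequence to functions satisfying the hypotheses of Lemma 4.2. The limit for $l=0$ is therefore zero. ■

**Theorem 4.1.** Under (A1)–(A5) there is a unique pair $(\phi,\rho)\in\mathcal C\times\mathbb R$ such that $\phi(0)=0$ and
$$S_t\phi=\phi+\rho t,\qquad t\ge0.\tag{4.3}$$
For every $f\in\mathcal C$, $S_tf-S_tf(0)\to\phi$ locally uniformly as $t\to\infty$.

**Proof.** Fix $f_0\in\mathcal C$. By Lemmas 4.1 and 4.3, $S_{t_n}f_0-S_{t_n}f_0(0)$ converges locally uniformly to some $\phi\in\mathcal C$ along a sequence $t_n\to\infty$. For $s\ge0$,
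$$S_s\phi-\phi=\lim_n\,(S_{t_n}S_sf_0-S_{t_n}f_0),$$
and this function is constant by (4.2). The constant is additive and continuous in $s$, so it equals $\rho s$ for some $\rho$.

Taking $g=\phi$ in (4.2) gives the convergence for every $f$. Applying this to a second solution of (4.3) gives uniqueness. ■

**Theorem 4.2.** Assume (A1)–(A5), and fix an initial law with $E\,\mathcal V(X(0))<\infty$. Under every admissible control,
$$\liminf_{T\to\infty}\frac1TE\int_0^Tc(X(t),u(t))\,dt\ge\rho.$$
There is an admissible control for which the limit exists and equals $\rho$.

**Proof.** By (4.3) and Theorem 2.1(iii),
$$\phi(X(t))+\int_0^t\big(c(X(s),u(s))-\rho\big)\,ds\tag{4.4}$$
is a submartingale under every admissible control. By (2.3), $E|\phi(X(t))|$ is bounded in $t$. The inequality follows.

On each interval $[n,n+1]$, use the measurably chosen control that is optimal for $S_1\phi(X(n))$. Under the resulting control, (4.4) has constant expectation at integer times, so it is a martingale. This gives the limit $\rho$. ■

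## 5. HAMILTON-JACOBI-BELLMAN EQUATION

We now turn to
$$\min_{v\in V}\,[L^v\phi(x)+c(x,v)]=\rho.\tag{5.1}$$

**Definition 5.1.** A pair $(\phi,\rho)\in C(\mathbb R^d)\times\mathbb R$ is a viscosity solution of (5.1) if, for every $\psi\in C^2(\mathbb R^d)$, the quantity $\min_v[L^v\psi(x)+c(x,v)]-\rho$ is nonnegative at local maxima of $\phi-\psi$ and nonpositive at local minima.

**Theorem 5.1.** Under (A1)–(A5), equation (5.1) has exactly one viscosity solution $(\phi,\rho)\in\mathcal C\times\mathbb R$ with $\phi(0)=0$. It has the following properties.

(i) For every initial law with $E\,\mathcal V(X(0))<\infty$, the optimal ergodic cost is $\rho$. Every admissible control that makes (4.4) a martingale is optimal, and such a control exists.

(ii) $\phi$ is locally Hölder continuous on $O$. Under (A5)(a), every exponent less than $1/3$ is allowed.

**Proof.** A pair $(\phi,\rho)$ is a viscosity solution of (5.1) if and only if $\phi(x)+\rho t$ is a viscosity solution of the parabolic equation in Theorem 2.1(i). For $\phi\in\mathcal C$, this is equivalent to (4.3) by the uniqueness in that theorem. Existence and uniqueness thus follow from Theorem 4.1.

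Assertion (i) follows from the proof of Theorem 4.2. Assertion (ii) follows from Theorem 3.1, since $\phi=S_1\phi-\rho$. ■

**Corollary 5.1.** Assume only (A1)–(A4). If $\sigma_1,\dots,\sigma_m$ span a space of dimension at least $d-2$ at some point, then (A5)(a) holds, and so do the conclusions of Theorems 4.1, 4.2 and 5.1. This is always the case when $d\le4$.

**Proof.** Let $n_j(x)$ be the dimension of the span at $x$ of the brackets of length at most $j$. Near the given point, choose an open set on which $n_1,n_2,n_3$ are constant and $n_1\ge d-2$.

Suppose $n_{j+1}=n_j$ there, for $j=1$ or $2$. Then the span of the brackets of length at most $j$ is stable under bracketing with the $\sigma_i$, so $n_j=d$ by (A4). Hence $n_3\ge\min(d,n_1+2)=d$.

Finally, a distribution of constant rank at most one is involutive. For $d\ge2$, (A4) therefore forces $n_1\ge2$ somewhere. This gives the last assertion. ■

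**Remark 5.1.** When $d\ge5$, we do not know whether (A5) can be dropped. Without it, the coefficients $\beta_J$ in (3.8) with $|J|\ge4$ may be unbounded as $r\to0$, and the proof of Lemma 3.4 no longer gives a probability $p$ independent of the scale.
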